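# The Price of Valid Productions: An Exponential Lower Bound for NTS Grammars of Substitutable Languages

Claude

*Autonomous unpublished manuscript*

## Abstract

Clark's strong learner for substitutable languages is efficient when measured against the canonical grammar to which it converges. The weak learner on which it is built is efficient when measured against the size and thickness of any grammar for the language. We show that no choice of nonterminals closes this gap, as long as all the valid productions over them are kept. For every large $n$ we construct a finite substitutable language over $O(n^2)$ letters which has a context-free grammar of size and thickness polynomial in $n$, but for which every NTS grammar has size at least $2^{n-1}$. The same bound holds for the grammar of valid productions over any set of congruence classes, prime or not. Consequently, the conjecture of Clark and Eyraud that substitutable context-free languages are NTS cannot hold with a polynomial bound on size.

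## 1 Introduction

We prove a lower bound on the kind of grammar that Clark (2013) uses for strong learning. His construction has two steps. It takes the prime congruence classes of a substitutable language as nonterminals. It then takes all the valid productions over them: those that are correct and cannot be broken into shorter ones. When there are finitely many primes this gives a canonical grammar, which can be learned from data polynomial in its own size and thickness.

The guarantee says little if the canonical grammar is much larger than some other grammar for the language. Clark raises the possibility of keeping only some of the primes, as a way of covering more languages. One might hope that a careful selection of classes would also keep the grammar small. We show that it cannot, even on finite languages, all of which have finitely many primes. The cost comes from the second step, however the first is carried out.

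### 1.1 NTS grammars

Taking all the valid productions lets a bottom-up parser reduce a sentence in any order without reaching a dead end. This is the characteristic behaviour of the non-terminally separated, or NTS, grammars (Boasson and Sénizergues, 1985). Clark and Eyraud (2007) conjectured that every substitutable context-free language has an NTS grammar. Clark (2010) made a wider conjecture about congruential languages, and Kanazawa and Kappé (2018) record the question as open.

These conjectures concern existence, and our result concerns size. We know of no earlier superpolynomial lower bound for the NTS grammars of substitutable languages in terms of the size and thickness of a context-free grammar. Thickness matters because it already appears in the bounds for weak learning. A gap that depended on exponential thickness would not separate the weak learner from anything.

### 1.2 Canonical grammars

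Clark (2015) develops canonical grammars based on the syntactic concept lattice. Closer to our topic, Kuriyama (2026) studies primes for the syntactic congruence refined by a finite monoid. He shows that the valid productions form the least system of correct productions that derives all the others, and that in his setting they can be infinite in number. He also notes that grammar size alone does not control canonical thickness. These results take the nonterminals as given. A bound like ours has to allow arbitrary extra nonterminals, introduced in order to save productions.

We define the grammars to which the bound applies in Section 2 and the languages in Section 3. Section 4 shows how to reuse the nonterminals of one parse inside another, and Section 5 turns this into the lower bound. Section 6 gives the consequence for learning. The proofs that the languages are substitutable and have small grammars are in an appendix.

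## 2 Notation

We write $\lambda$ for the empty string and $\bar a=1-a$ for the complement of a bit. Two strings are *congruent* in $L$ if they have the same contexts $(l,r)$ in $L$. The language is *substitutable* if, for all nonempty $u$ and $v$,

$$lur,\ lvr,\ l'ur'\in L\quad\text{implies}\quad l'vr'\in L .$$

By a *class* we mean the congruence class of a nonempty substring of a sentence. In a finite language no such class contains $\lambda$, and a class is *prime* if it is not the concatenation of two classes.

### 2.1 Context-free grammars

As in Clark (2013), a grammar $G=\langle\Sigma,V,I,P\rangle$ has a set $I$ of start symbols and no empty right-hand sides. Its size $\|G\|$ is $|V|$ plus the total length of its right-hand sides. Its *thickness* (Wakatsuki and Tomita, 1993) is the maximum, over nonterminals, of the length of a shortest terminal yield. It is *NTS* if $A\overset*\Rightarrow\alpha\beta\alpha'$ and $B\overset*\Rightarrow\beta$ imply $A\overset*\Rightarrow\alpha B\alpha'$.

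We need only a weaker property.

**Definition 1.** *A grammar $G$ is* reduction-closed *if every string of terminals and non-start nonterminals that derives a sentence of $\mathcal L(G)$ can be derived from a start symbol.*

An NTS grammar is reduction-closed, since we can undo the derivation of the sentence one step at a time.

**Example 1.** The grammar $S\to aB\mid Ad$, $A\to ab$, $B\to bc$ is not reduction-closed, because it does not derive $Ac$. The nonterminal $A$ was introduced for the sentence $abd$, but it creates an obligation in the sentence $abc$.

### 2.2 Valid productions

Let $L$ be a finite nonempty substitutable language without $\lambda$. Let $U$ be any set of classes that includes $L$ and the class $[a]$ of each letter $a$ occurring in $L$.

A production $X\to X_1\cdots X_j$ over $U$, with $j\ge2$, is *correct* if $X_1\cdots X_j\subseteq X$. It is *valid* if, in addition, no proper factor of its right-hand side is the right-hand side of a correct production over $U$. The grammar $G_U(L)$ consists of the valid productions, the productions $[a]\to a$, and a production $S\to L$ for a new start symbol $S$.

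**Proposition 1.** *The grammar $G_U(L)$ generates $L$ and is reduction-closed.*

*Proof.* The argument is Clark's. Each nonterminal generates a subset of its class. A correct production that is not valid is the composition of two shorter correct productions, so by induction every correct production is derivable. Hence $S$ derives every string of letters and members of $U$ whose product lies in $L$. Such a product lies within a single class, and $L$ is a class, so the product lies in $L$ as soon as it meets $L$. □

If $L$ is prime and $U$ is the set of all primes, then $G_U(L)$ is Clark's canonical grammar.

## 3 The languages

Fix $n\ge2$ and put

$$s=2n\lceil\log_2n\rceil,\qquad N=20s,\qquad q=(4n+1)N .$$

A *label* is a pair of bits $\ell=(b,e)$, called its *colour* and its *flag*. A *pattern* is a word $w=w_1\cdots w_N\in\{0,1\}^N$ with at most two ones.

The alphabet $\Sigma$ has the following letters, where $a,b,c$ are bits, $\ell$ is a label and $1\le k\le n$:

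- a separator $m$, end markers $\#_{k,b}$, and brackets $\langle_a$ and $\rangle_a$ of *type* $a$;
- *marks* $d_k^\ell$ of *level* $k$;
- letters $t^\ell_{k,i}$ for $1\le i\le k$, where we abbreviate $t^\ell_{k,k}$ to $p_k^\ell$;
- four letters $W_{ac}$.

Letters of the first two kinds are *core* letters. A mark with flag 1 is *flagged*.

### 3.1 Definition

We rewrite the letters $t$ by the rules

$$t^\ell_{k,1}\ \to\ \rangle_a\;d^\ell_k\;\langle_a\tag{1}$$

$$t^\ell_{k,i+1}\ \to\ p_i^{b,w_1}m\cdots p_i^{b,w_N}m\;\;t^\ell_{k,i}\;\;m\,p_i^{b,w_1}\cdots m\,p_i^{b,w_N}\tag{2}$$

for all bits $a,b$, all patterns $w$, and $1\le i<k$.

A *seed* of level $k$, colour $b$ and *key* $z=z_0\cdots z_{n-1}\in\{0,1\}^n$ is the word

$$\#_{k,b}\;p_k^{b,e_0}\,m\,p_k^{b,e_1}\,m\cdots m\,p_k^{b,e_q}\;\#_{k,b}$$

in which

$$e_{2jN}=e_{q-2jN}=z_j\quad(0\le j<n),\qquad e_{2nN}=e_{(2n+1)N}=1,$$

and all other flags are 0. We call $2jN$ and $q-2jN$ the *left* and *right key positions*. Every flagged position is a multiple of $N$. The only flagged positions exactly $N$ apart are the two central ones.

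Let $K$ be the set of words of core letters that can be derived from seeds. Define a homomorphism $g$ as follows. It fixes the core letters, sends each letter $t$ to some fixed core word derivable from $t$, and satisfies

$$g(W_{ac})=\langle_a\,m\,\rangle_c .$$

**Definition 2.** $L_n=g^{-1}(K)$.

The letters $t$ abbreviate long phrases, and so keep the thickness small. The letters $W$ cut across the phrases defined by (1), and are the source of the lower bound.

### 3.2 Properties

The *skeleton* of a core word is obtained by erasing all types, colours and flags. Put $x_1=\langle$ and $y_1={\rangle}$, and let

$$x_{i+1}=x_i\,(m\,y_id_ix_i)^N,\qquad y_{i+1}=(y_id_ix_i\,m)^N\,y_i .$$

Every core word derived from $t^\ell_{k,i}$ has skeleton $y_id_kx_i$, and all marks in $x_i$ and $y_i$ have level below $i$. Hence all words of $K$ that come from seeds of level $k$ have the same skeleton. We say that these words have level $k$.

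In this skeleton, take a mark of level greater than $i$. The $N$ nearest marks of level $i$ on its left and the $N$ nearest on its right form a *group*, and the chosen mark is its *centre*.

**Lemma 1.** *In the skeleton of level $k$, the groups partition the marks of each level $i<k$ into consecutive runs of $2N$. A core word with this skeleton is in $K$ if and only if:*

- *(a) its end markers and its marks of level $k$ are labelled as in some seed;*
- *(b) the two brackets adjacent to each mark have the same type;*
- *(c) in each group, both halves carry the labels $(b,w_1),\dots,(b,w_N)$ from left to right, for one colour $b$ and one pattern $w$.*

*Proof.* All complete derivations from seeds of level $k$ have the same shape, and a rule can be chosen independently at each node. Above a mark of level $j$ lie nodes $t_{j,1},\dots,t_{j,j}$, all carrying its label. The choice at $t_{j,1}$ fixes the two adjacent brackets. The choice at $t_{j,i+1}$ fixes the labels of the group of level $i$ centred on the mark. Every bracket, and every mark of level below $k$, is fixed by exactly one such choice. □

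**Proposition 2.** *The language $L_n$ is finite, substitutable and prime.*

**Proposition 3.** *The language $L_n$ has a context-free grammar of size $O(n^5\log^3n)$ and thickness $O(n^2\log n)$.*

Both propositions are proved in the appendix.

## 4 Blocks and covers

The plan is to force a small grammar to contain nonterminals that span several marks of level 1. We place these inside sentences of level 2 so that they hide the separators at which a parser would like to split. A reduction-closed grammar must parse the resulting strings anyway, and needs new nonterminals to do so. We place those inside sentences of level 3, and so on. With each round, the nonterminals have to record one more colour.

### 4.1 Blocks

A *history* is a sequence of pairs $(b,w)$, each consisting of a colour and a pattern.

**Definition 3.** *For the empty history, the only* block *of type $(a,c)$ is $W_{ac}$. Let $\eta$ be a history of length $k-1$. An $\eta(b,w)$-block of type $(a,c)$ is a word*

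$$Z_0\,d^{(1)}Z_1\,d^{(2)}\cdots d^{(2N)}Z_{2N}\tag{3}$$

*in which the $d^{(j)}$ are marks of level $k$ and colour $b$ whose flags spell $ww$, and each $Z_j$ is an $\eta$-block of type $(\tau_j,\tau_{j+1})$, for bits $\tau_j$ with $\tau_0=a$ and $\tau_{2N+1}=c$.*

Thus a block alternates between letters $W$ and marks, and its number of marks of each level is a multiple of $2N$.

**Lemma 2.** *Let $\eta$ have length $k-1$, where $k\le n$. Let $d^{(0)},\dots,d^{(q)}$ be marks of level $k$ labelled as in a seed. Let $Z_j$ be an $\eta$-block of type $(\sigma_j,\sigma_{j+1})$, for any bits $\sigma_j$. Then there are core words $l,r$ such that*

$$l\;d^{(0)}Z_0\,d^{(1)}\cdots Z_{q-1}\,d^{(q)}\;r\tag{4}$$

*is in $L_n$. Its image under $g$ has level $k$, and for $i<k$ all its marks of level $i$ have the $i$th colour of $\eta$.*

*Proof.* Split the image of a block at its middle letter, writing $g(Z)=x(Z)\,m\,y(Z)$. We claim that if $Z$ and $Z'$ are $\eta$-blocks of types $(a,a')$ and $(a',c)$, then $t^\ell_{j,k}$ derives $y(Z)\,d_j^\ell\,x(Z')$ for all $j\ge k$ and all $\ell$.

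For the empty history this is rule (1). For a history $\eta(b,w)$, split $y(Z)\,d_j^\ell\,x(Z')$ at the middle letters of the $\eta$-blocks that it contains in full. There are $2N+1$ pieces, each of the form treated by the induction hypothesis. The middle piece is centred on $d_j^\ell$. The $N$ pieces on either side are centred on marks of colour $b$ whose flags spell $w$. So rule (2) proves the claim.

Now choose $\eta$-blocks $Z_{-1}$ and $Z_q$ of matching types. Put $l=\#_{k,b}\,y(Z_{-1})$ and $r=x(Z_q)\,\#_{k,b}$, where $b$ is the colour of the seed, and apply the claim to each letter $p_k$ of the seed. □

### 4.2 Covers

Let $G$ be a grammar for $L_n$. For each symbol $Y$ that has a terminal yield, fix one, and let $\gamma(Y)$ be its image under $g$. A terminal is its own yield. From now on, positions in a word are always measured in its image under $g$.

**Lemma 3.** *Let a node labelled $Y$ occur in a parse tree of a sentence. Let $lur$ be the image of the sentence, where $u$ is the image of the yield of the node, and suppose that $lr\ne\lambda$. Then $l\gamma(Y)r$ is in $K$ and has the same skeleton as $lur$. If $u$ begins with $\langle_a$ or ends with $\rangle_a$, then so does $\gamma(Y)$.*

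*Proof.* Replacing the subtree gives another sentence. The two images share an end marker, so they have the same level and hence the same skeleton. A bracket in either of the stated positions has its partner outside $u$, so Lemma 1(b) fixes its type. □

**Definition 4.** *A* cover *of a block $Z$ is a factorisation $Z=u_1\cdots u_j$ together with non-start symbols $Y_i$, possibly terminals, such that $Y_i\overset*\Rightarrow_G u_i$. Its* cuts *are the boundaries between factors and the two ends of $Z$.*

Each cut is adjacent to exactly one bracket of $g(Z)$, and we give it the type of that bracket. Two covers are *disjoint* if no cut of one has the same position and the same type as a cut of the other.

A cover of an $\eta$-block is *deep* if, for every cut and every level $1\le i\le|\eta|$, the number of marks of level $i$ to the left of the cut is not congruent to $N$ modulo $2N$. As we shall see, this means that in (4) the cut falls strictly inside a group at each of these levels.

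**Definition 5.** *An $\eta$-*kit *consists of an $\eta$-block of each of the four types, each with a deep cover, such that the covers of types $(a,c)$ and $(\bar a,\bar c)$ are disjoint for all $a,c$.*

The letters $W_{ac}$, each covering itself, form a kit for the empty history.

## 5 Analysis

We can now state the main result.

**Theorem 1.** *For all sufficiently large $n$, the language $L_n$ is a finite substitutable language over $O(n^2)$ letters with a context-free grammar of size $O(n^5\log^3n)$ and thickness $O(n^2\log n)$, and every reduction-closed grammar for $L_n$ has size at least $2^{n-1}$. The lower bound applies in particular to every NTS grammar, to every $G_U(L_n)$, and to Clark's canonical grammar.*

By Propositions 1–3, only the lower bound remains. Suppose throughout this section that $G$ is a reduction-closed grammar for $L_n$ with $\|G\|<2^{n-1}$.

Fix a level $k\le n$, a history $\eta$ of length $k-1$, an $\eta$-kit and a colour $b$. Given a key $z$ and a bit sequence $\sigma$ of period $N$, form the sentence (4) from the blocks of the kit. Replace each block by the symbols of its cover. As $G$ is reduction-closed, a start symbol derives the resulting string. Fix a derivation tree $T(\sigma,z)$ with this string as its leaves. It extends to a parse tree of the sentence, so Lemma 3 applies to its nodes.

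The *weight* of a node is the number of the marks $d^{(0)},\dots,d^{(q)}$ that it contains. A node is *light* if its weight is at most 3, and *heavy* otherwise. Every boundary of a node of $T(\sigma,z)$ that lies between $d^{(0)}$ and $d^{(q)}$ is a cut of one of the covers.

### 5.1 Long productions

We first use a union bound to show that long right-hand sides are of little help to $G$.

**Lemma 4.** *There is a sequence $\sigma$ of period $N$ such that, for every key $z$, each run of consecutive light siblings in $T(\sigma,z)$ or $T(\bar\sigma,z)$ has total weight at most $5s$.*

*Proof.* A *placement* consists of a suffix $Y_1\cdots Y_f$ of a right-hand side and a starting position in the skeleton of level $k$. Lay the words $\gamma(Y_1),\dots,\gamma(Y_f)$ end to end from that position. Each boundary between two of them is a *prediction*. It has a position and, if exactly one of its two adjacent letters is a bracket, the type of that bracket.

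Call the placement *long* if its first prediction lies in some block $Z_j$ and, for each $0\le i<s$, some prediction lies in one of the blocks numbered $j+5i,\dots,j+5i+3$. Select the first such prediction for each $i$. None of this depends on $\sigma$ or $z$. A long placement *fits* $\sigma$ if every selected prediction agrees in position and type with a cut of the cover used in its block.

Choose $\sigma$ uniformly at random. By disjointness, a prediction in block $j'$ agrees with a cut for at most two of the four values of $(\sigma_{j'},\sigma_{j'+1})$. The selected blocks are at least two apart, and all the indices involved lie among $5s<N$ consecutive integers. The $s$ events are therefore independent, and the placement fits with probability at most $2^{-s}$.

The image of a block has length $4(2N+1)^{k-1}-1$. So the number of placements is at most

$$\|G\|\cdot4(q+2)(2N+1)^{n-1}\le2^{\,n\log_2n+O(n\log\log n)} .$$

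For large $n$ this is less than $2^{s-1}$. Hence there is a $\sigma$ such that no placement fits $\sigma$ or $\bar\sigma$.

Suppose that a run of light siblings in one of the corresponding trees has weight greater than $5s$. Trim it so that its first and last members have positive weight. Its internal boundaries are then cuts. By Lemma 3 they agree in position and type with the initial predictions of the placement that starts at the first member. Successive boundaries are at most three blocks apart, and the last is at least $5s+1-6=5(s-1)$ blocks after the first. So this placement is long and fits, a contradiction. □

### 5.2 Bridges

Fix $\sigma$ as in Lemma 4. A *bridge* is a node of weight between 4 and $5s$ that contains neither $d^{(0)}$ nor $d^{(q)}$. The keys are there to prevent $G$ from avoiding bridges by parsing inwards from the ends of the sentence.

**Lemma 5.** *For some key $z$, the tree $T(\sigma,z)$ contains a bridge. The same holds for $\bar\sigma$.*

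*Proof.* Suppose that no $T(\sigma,z)$ contains a bridge. Then every heavy node contains $d^{(0)}$ or $d^{(q)}$. Otherwise, a lowest heavy node containing neither would have only light children, and would be a bridge by Lemma 4.

We claim that each $T(\sigma,z)$ has a node containing all the key positions on one side and none on the other. Recall that the last left key position is $(2n-2)N$ and the first right key position is $(2n+3)N$.

Let $\nu$ be the lowest node containing all the left key positions, and suppose that it also contains a right key position. Its child containing $d^{(0)}$ stops before the last left key position. The run of light children that follows has weight at most $5s<N$. So the run is followed by a heavy child. This child contains $d^{(q)}$ and all the right key positions, but not $d^{(0)}$.

Now let $\nu'$ be the lowest node containing all the right key positions. It does not contain $d^{(0)}$. Its child containing $d^{(q)}$ begins after the first right key position, and its earlier children are light, with total weight less than $N$. So $\nu'$ contains no left key position, which proves the claim.

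Let $A$ label the node given by the claim. In the image of the sentence, replace the part below this node by $\gamma(A)$. The key positions on the other side are untouched, so by Lemmas 3 and 1(a) the new word still has key $z$. Thus $z$ can be read from $\gamma(A)$, by counting from its first or last mark of level $k$ according to the side. This accounts for at most $2|V|<2^n$ keys, a contradiction. The proof for $\bar\sigma$ is identical. □

### 5.3 Extending a kit

Consider a bridge in $T(\sigma,z)$. It runs from a cut in some block $Z_i$ to a cut in some block $Z_j$, where $4\le j-i\le N/4$. We call $d^{(i+1)},\dots,d^{(j)}$ its *top marks*; at most one of them is flagged. Its label is not a start symbol, since its yield has no end marker.

We can copy the bridge into a word (3) built from the blocks of the kit, shifting it by an integer $\delta$. We require that

- $0\le i+\delta<N<j+\delta\le2N$;
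- the shifted top marks keep their flags;
- $\tau_{v+\delta}=\sigma_v$ for $i\le v\le j+1$.

Cover the copy by the nonterminal of the bridge. Cover the rest of the word by the remaining symbols of the old covers, and by the remaining marks of level $k$ as terminals. Every cut of the new cover is a cut of an old cover, in a block numbered at most $i+\delta$ or at least $j+\delta$.

The new cover is deep. At level $k$, the number of marks to the left of a cut is the number of its block, which lies in $[0,2N]$ and is not $N$. At lower levels, the preceding blocks add only multiples of $2N$. All of this applies equally to $\bar\sigma$.

It remains to arrange disjointness.

**Lemma 6.** *For some pattern $w$ there is an $\eta(b,w)$-kit.*

*Proof.* Take one bridge for $\sigma$ and one for $\bar\sigma$. We first choose $w$. Then, given $(a,c)$, we construct type sequences $\tau$ and $\tau'$ that yield disjoint covers of types $(a,c)$ and $(\bar a,\bar c)$. Doing this for $(0,0)$ and $(0,1)$ gives the kit.

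*Case 1: among the two bridges there are $F$ and $F'$, possibly equal, such that the last two top marks of $F$ and the first two top marks of $F'$ are unflagged.*

In the first cover, shift $F$ to end in block $N+1$. It begins in a block $i$ with $1\le i\le N-3$. In the second cover, shift $F'$ to begin in block $N-1$. It ends in a block $j$ with $N+3\le j<2N$.

The two copies share only the top marks numbered $N$ and $N+1$, which are unflagged in both. Together they prescribe fewer than $N$ consecutive flags, with at most two ones. Padding with zeros and repeating with period $N$ gives a flag word $ww$, where $w$ is a pattern.

The first copy prescribes $\tau$ on $[i,N+2]$, and the second prescribes $\tau'$ on $[N-1,j+1]$. Extend $\tau$ to the left so that $\tau_0=a$, and extend $\tau'$ to the right so that $\tau'_{2N+1}=\bar c$. Then put

$$\tau'=\bar\tau\ \text{ on }[0,N-2],\qquad \tau=\overline{\tau'}\ \text{ on }[N+3,2N+1].$$

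A block in which both covers have cuts is numbered at most $i$ or at least $j$. Its two types are therefore complementary, and the covers are disjoint.

*Case 2: otherwise.* Either both bridges have a flagged mark among their first two top marks, or both have one among their last two.

In the first situation, shift each bridge so that its flagged top mark is numbered $N$. In the second, shift each so that it is numbered $N+1$. Either way both copies contain the marks numbered $N$ and $N+1$. Their flags agree with $ww$ for the same pattern $w$, which has a single one.

Flagged positions in a seed are multiples of $N$, so the two shifts have the same residue $\delta$ modulo $N$. Put $\tau_v=\sigma_{v-\delta}$ for $1\le v\le2N$, with $\tau_0=a$ and $\tau_{2N+1}=c$, and put $\tau'=\bar\tau$. Since $\sigma$ has period $N$, the bridge for $\sigma$ can be copied with types $\tau$, and the bridge for $\bar\sigma$ with types $\tau'$. All corresponding blocks have complementary types, so the covers are disjoint. □

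### 5.4 Counting nonterminals

*Proof of Theorem 1.* Take any colours $b_1,\dots,b_{n-1}$. Starting from the kit for the empty history, Lemma 6 gives a kit for a history with these colours. Lemma 5 then gives a bridge in a sentence (4) of level $n$. Let $A$ be its label. We show that $A$ determines each $b_i$.

Each $d^{(j)}$ is the centre of a group of level $i$. So the number of marks of level $i$ to its left is congruent to $N$ modulo $2N$. The bridge begins at a cut of a deep cover, so the number of marks of level $i$ before the bridge is not a multiple of $2N$.

The bridge contains a whole block, and hence a mark of level $i$. Its first mark of level $i$ therefore shares a group with a mark outside the bridge. That outside mark has colour $b_i$, by Lemma 2. By Lemmas 3 and 1(c), the first mark of level $i$ in $\gamma(A)$ also has colour $b_i$.

Different sequences of colours thus give different nonterminals. So $|V|\ge2^{n-1}$, contradicting $\|G\|<2^{n-1}$. □

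## 6 Consequences for learning

Let $H$ be any grammar for a substitutable language. The weak learner of Clark and Eyraud (2007) is correct once it has seen a certain set of sentences, whose total length is polynomial in the size and thickness of $H$. It therefore learns $L_n$ from data polynomial in $n$. A polynomial-time learner that must output a reduction-closed grammar cannot do so.

**Corollary 1.** *For every polynomial-time learning algorithm there is an $\varepsilon>0$ with the following property. For all large $n$, any sample on which the algorithm outputs a reduction-closed grammar for $L_n$ has total length at least $2^{\varepsilon n}$.*

*Proof.* Writing the output takes at least $2^{n-1}$ steps, and each input letter can be encoded in $O(\log n)$ bits. □

In particular, no polynomial-time strong learner whose target grammars have the form $G_U(L)$ has characteristic sets polynomial in the size and thickness of an arbitrary grammar for $L$. This holds whatever rule selects $U$.

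For finite languages, one exponential is also the worst that can happen.

**Proposition 4.** *If a grammar $H$ generates a finite nonempty substitutable language, then Clark's canonical grammar for that language has size $2^{O(\|H\|)}$.*

*Proof.* Each sentence has a parse tree in which no nonterminal repeats along a branch, and so has length at most $2^{\|H\|}$. Such a branch is determined by the set of right-hand side positions through which it passes. There are therefore at most $2^{\|H\|}$ possible branches.

By substitutability, all yields of a useful nonterminal are congruent. The class of a substring is thus determined by the branches to its first and last letters, since these determine the labels of the subtrees between them. So there are at most $4^{\|H\|}$ primes. Clark (2013) shows that the number of valid branching productions is at most the square of the number of primes. No right-hand side is longer than the longest sentence. □

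## 7 Discussion

Clark suggests that the limits of his method may come from identifying nonterminals with congruence classes. The limit found here has a different source. In the small grammar for $L_n$, each useful nonterminal already generates mutually congruent strings. What is expensive is the requirement that a nonterminal be usable wherever one of its yields occurs. Each nonterminal added to meet that requirement creates further strings that have to be parsed.

Theorem 1 does not refute the conjecture of Clark and Eyraud, which asks only for the existence of an NTS grammar. It shows that any construction proving the conjecture must sometimes turn a grammar $H$ of small thickness into one of size at least $2^{\|H\|^{1/6}}$. We have not tried to optimise this exponent. Our alphabets grow with $n$, and the longest sentences of $L_n$ are exponentially long, although the weak learner never needs to see them. We leave open whether the gap remains exponential when every sentence has polynomial length.

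## Appendix

Here we prove the two propositions of Section 3.2.

*Proof of Proposition 2.* The language $K$ is finite and $g$ erases no letter, so $L_n$ is finite. It also suffices to prove substitutability for $K$, since the property passes to inverse images under non-erasing homomorphisms.

Let $lur,\ lvr,\ l'ur'\in K$. If $l=r=\lambda$, then $u$ contains two end markers, so $l'=r'=\lambda$ and we are done. Otherwise $lur$ and $lvr$ share an end marker $\#_{k,b}$. Then $u$ and $v$ have the same skeleton, and so do $l'ur'$ and $l'vr'$.

Call a position of $u$ *changed* if $v$ has a different letter there. No end marker is changed. We check, for $l'vr'$, the conditions of Lemma 1 that involve a changed position.

*A bracket is changed.* By (b), its partner on the other side of the adjacent mark is also changed. Both therefore lie in $u$, and they have the same type in $v$.

*A mark of level $i<k$ is changed.* Suppose that it is the $j$th mark in one half of its group in $lur$. By (c), the $j$th mark in the other half is also changed. So $u$ contains the centre, the marks $j,\dots,N$ of the left half, and the marks $1,\dots,j$ of the right half.

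In $l'ur'$ this centre is again a mark of level greater than $i$. It is thus the centre of a group of level $i$, in which the marks inside $u$ occupy the same places. Those marks display all $N$ labels, so by (c) the group has the same labels in $l'ur'$ as in $lur$. Hence it has the same labels in $l'vr'$ as in $lvr$, and satisfies (c).

*A mark of level $k$ is changed.* It is at a key position, and the corresponding position on the other side is also changed. So $u$ contains the two central flagged marks and more than $2N$ marks of level $k$, but no mark of higher level.

In a word of level greater than $k$, any $2N+1$ consecutive marks of level $k$ enclose the centre of a group. So $l'ur'$ has level $k$. Its only flagged marks of level $k$ that are $N$ apart are the central ones, so $|l'|=|l|$. Replacing $u$ by $v$ then flips the flags at a symmetric set of key positions, which preserves (a).

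Thus $l'vr'\in K$.

Finally, suppose that $L_n=XY$ for two classes $X$ and $Y$. Take two sentences with different end markers. Joining the first factor of one to the second factor of the other gives a sentence whose two end markers disagree, which is impossible. So $L_n$ is prime. □

*Proof of Proposition 3.* Let $K'$ be the set of all words derivable from seeds, whether or not they are fully rewritten. Let $h$ be the homomorphism that sends $W_{ac}$ to $\langle_a\,m\,\rangle_c$ and fixes every other letter. We first show that $L_n=h^{-1}(K')$.

It is enough to show that a word $u$ with no letter $W$ is in $K'$ if and only if $g(u)\in K$. The forward direction is immediate. Conversely, take a derivation of $g(u)$. A letter $t^\ell_{j,i}$ of $u$ contributes to $g(u)$ a mark $d^\ell_j$, with $|y_i|$ letters on its left and $|x_i|$ on its right. This is exactly the yield of the node $t^\ell_{j,i}$ above that mark. Different letters of $u$ give disjoint yields, so pruning the derivation at these nodes gives a derivation of $u$.

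To generate the seeds of level $k$ and colour $b$, introduce auxiliary symbols $C_0,\dots,C_n$. Writing $p^e$ for $p_k^{b,e}$, give them the rules

$$C_j\to p^e\,(m\,p^0)^{2N-1}\,m\;C_{j+1}\;m\,(p^0m)^{2N-1}\,p^e\qquad(j<n,\ e\in\{0,1\}),$$

$$C_n\to p^1\,(m\,p^0)^{N-1}\,m\,p^1 .$$

Eliminating the auxiliary symbols from $\#_{k,b}\,C_0\,\#_{k,b}$ gives exactly these seeds.

We now apply the standard triple construction for an inverse homomorphism. A *chain* is a nonempty sequence of rewritable symbols separated by letters $m$. We use the chains that are single symbols, or suffixes of the right-hand side of a rule (2) or an auxiliary rule.

Put $\rangle_*=\langle_*=\lambda$. For each such chain $\beta$ and all $a,c\in\{0,1,*\}$, take a nonterminal $(a,\beta,c)$. It is to generate the words $u\in\Sigma^+$ for which $\beta$ derives $\rangle_a\,h(u)\,\langle_c$. The productions are as follows, where $t$ is a rewritable symbol.

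- $(a,\,t\,m\,\beta,\,c)\to(a,t,*)\;m\;(*,\beta,c)$.
- $(a,\,t\,m\,\beta,\,c)\to(a,t,a')\;W_{a'c'}\;(c',\beta,c)$, for all bits $a',c'$.
- $(a,t,c)\to(a,\beta,c)$, for each auxiliary rule or rule (2) of the form $t\to\beta$.
- $(a,t,c)\to u$, whenever $t\to{\rangle_a}\,u\,\langle_c$ is a rule (1).
- $(*,t,*)\to t$, for $t\in\Sigma$.
- $S\to\#_{k,b}\,(*,C_0,*)\,\#_{k,b}$, for each $k$ and $b$ and the corresponding $C_0$.

Each separator of $h(u)$ comes either from a letter $m$ of $u$ or from a letter $W$, and the first two kinds of production treat these two cases. Induction on derivations shows that every nonterminal generates the intended set. We delete the nonterminals whose set is empty.

There are $O(n^2N^2)$ rewriting rules, each of length $O(N)$. The grammar therefore has size $O(n^2N^3)=O(n^5\log^3n)$.

For the thickness, take a derivation from $\beta$ that witnesses a yield of $(a,\beta,c)$. Keep only the steps that rewrite auxiliary symbols and the steps on the leftmost and rightmost branches. This preserves the first and last letters, so the result still witnesses a yield. There are $O(n)$ remaining steps, each adding $O(N)$ letters. The thickness is therefore $O(nN)=O(n^2\log n)$. □
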